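\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}

\begin{document}

\title{A natural derivative and a sharp Poincar\'{e} inequality
for self-decomposable laws with positive jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hillion, Johnson and Yu showed that the difference operator which translates the
binomial family satisfies a Poincar\'{e} inequality whose constant is the variance.
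We attach a derivative of this kind, a parameter-free average of difference quotients,
to every infinitely divisible law with finite variance. We prove the sharp
Poincar\'{e} inequality for it when the law is self-decomposable on $\re$ without
negative jumps, or discrete self-decomposable on $\Z_+$. For these laws we also
represent covariances through a Markov operator and, given exponential moments, obtain
a reverse Cram\'{e}r--Rao inequality. In the finite variation case, and for positive
functions with nonpositive derivative, we prove a sharp log-Sobolev inequality which
strengthens that of Wu. Examples show that neither self-decomposability nor the sign
condition can simply be omitted.
\end{abstract}

\section{Introduction and main results}

A law with jumps comes with many finite differences, and functional inequalities for such
laws usually charge for each of them separately. Hillion, Johnson and Yu \cite{HJY}
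found that the binomial law allows something better. Their operator
\[
\nabla_n f(x)=\frac{x}{n}\big(f(x)-f(x-1)\big)+\frac{n-x}{n}\big(f(x+1)-f(x)\big)
\]
does not involve the success probability, and for a binomial variable $X$ with $n$
trials, mean $m$ and variance $V$ it satisfies
\begin{equation}\label{eq:hjy}
\frac{d}{dm}\,\E f(X)=\E\nabla_nf(X),\qquad\qquad
\Var f(X)\le V\,\E\big(\nabla_nf(X)\big)^2 .
\end{equation}
Here the differences are averaged before they are squared, so they are allowed to
cancel. The normal and Poisson laws have the same two properties, with the ordinary
derivative \cite{chernoff} and the forward difference \cite{klaassen}. The proof in
\cite{HJY} relies on the derivatives of the likelihood in $m$ being orthogonal
polynomials, which happens only for the six families of Morris \cite{morris}.

We show that the phenomenon does not depend on orthogonal polynomials, and that it
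occurs throughout an infinite-dimensional class of laws. Write
$D_yf(x)=(f(x+y)-f(x))/y$ for $y\neq0$, and $D_0f=f'$.

\begin{defi}\label{def:nabla}
Let $X$ have an infinitely divisible law $\mu$ with mean $m$, variance
$V\in(0,\infty)$, Gaussian variance $\sigma^2$ and L\'{e}vy measure $\nu$. Let $Y$ be
independent of $X$ with law $V^{-1}(\sigma^2\delta_0+y^2\nu(dy))$, and put $Z=X+Y$.
Call $f\in L^2(\mu)$ admissible if $\E|D_Yf(X)|<\infty$, where $f$ is required to be
locally absolutely continuous when $\sigma>0$. The natural derivative of $f$ is
\[
\nabla f(z)=\E\big[D_Yf(X)\,\big|\,Z=z\big].
\]
\end{defi}

Like $\nabla_nf$, this is a convex combination of the difference quotients at a point.
For a normal law $\nabla f(Z)=f'(X)$, and for a Poisson law
$\nabla f(Z)=f(X+1)-f(X)$. The first property in (\ref{eq:hjy}) carries over to every
infinitely divisible exponential family.

\begin{thm}\label{thm:translate}
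Suppose that $\kappa(\theta)=\log\E e^{\theta X}$ is finite on an open interval
containing $0$. For $\theta$ in this interval let
$\mu_\theta=e^{\theta x-\kappa(\theta)}\mu$, with mean $m=\kappa'(\theta)$.
\begin{enumerate}
\item All the laws $\mu_\theta$ have the same operator $\nabla$.
\item For every Lipschitz function $f$ we have
$\frac{d}{dm}\E_\theta f(X)=\E_\theta\nabla f(Z)$.
\end{enumerate}
\end{thm}

The second property fails in general, and we prove it for the following class.

\begin{defi}\label{def:S}
A law $\mu$ as in Definition \ref{def:nabla} belongs to $\cS$ if, for some
nonincreasing function $k\ge0$, either
\begin{enumerate}
\item (continuous case) $\nu(dy)=k(y)y^{-1}\mathbf 1_{\{y>0\}}dy$, with $\sigma\ge0$
arbitrary, or
\item (lattice case) $\mu$ is compound Poisson on $\Z_+$ with $\nu(\{y\})=k(y)/y$ for
$y=1,2,\ldots$
\end{enumerate}
\end{defi}

Among nondegenerate laws with finite variance, these are the self-decomposable laws
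without negative jumps \cite{sato} and the discrete self-decomposable laws \cite{SvH}.
They include the normal, gamma, inverse Gaussian, lognormal, Dickman, Poisson and negative
binomial laws. Each of the two cases is closed under convolution. Our main result is the
following. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product
and norm in $L^2(Z)$, the $L^2$ space of the law of $Z$.

\begin{thm}\label{thm:poinc}
Let $\mu\in\cS$.
\begin{enumerate}
\item Every admissible $f$ satisfies
\begin{equation}\label{eq:poinc}
\Var f(X)\le V\,\E\big(\nabla f(Z)\big)^2 .
\end{equation}
Affine functions give equality, and in the lattice case no other functions do.
\item There is a self-adjoint, positivity preserving operator $\cR$ on $L^2(Z)$, with
$\cR1=1$, such that for all admissible $f,g$ with $\nabla f,\nabla g\in L^2(Z)$,
\begin{equation}\label{eq:cov}
\Cov\big(f(X),g(X)\big)=V\langle\nabla f,\cR\nabla g\rangle .
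\end{equation}
\end{enumerate}
\end{thm}

Such an operator is a contraction of every $L^s(Z)$. Hence (\ref{eq:cov}) gives
$|\Cov(f(X),g(X))|\le V\|\nabla f\|_s\|\nabla g\|_{s'}$ for conjugate exponents $s,s'$.
It also gives a correlation inequality for functions which need not be monotone:
\begin{equation}\label{eq:fkg}
\nabla f\ge0\ \mbox{ and }\ \nabla g\ge0\quad\Longrightarrow\quad
\Cov\big(f(X),g(X)\big)\ge0 .
\end{equation}
As an example, for the gamma law with shape $\alpha$, inequality (\ref{eq:poinc}) reads
\[
\Var f(X)\le(\alpha+1)\,\E\Big(f(X)-\alpha\int_0^1f(sX)s^{\alpha-1}ds\Big)^2 .
\]

We record two consequences. The first says that in the class $\cS$ the first statement
of (\ref{eq:hjy}) implies the second, whatever operator is used in it.

\begin{cor}\label{cor:CR}
Let $\mu\in\cS$ have a finite Laplace transform near $0$. If $f,g\in L^2(\mu)$ satisfy
$\frac{d}{dm}\E_\theta f(X)=\E_\theta g(X)$ for all $\theta$ near $0$, then
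\[
V\,\big(\E g(X)\big)^2\le\Var f(X)\le V\,\E\big(g(X)^2\big).
\]
\end{cor}

The lower bound is the Cram\'{e}r--Rao inequality. Thus the amount by which an estimator
misses the Cram\'{e}r--Rao bound is at most $V$ times the variance of an unbiased
estimator of the derivative. For the negative binomial law with shape $\alpha$ one can
take $g=\nabla_{-\alpha}f$, and obtains (\ref{eq:hjy}) for negative $n$.

The second consequence concerns compound Poisson approximation. The mass function $p$
of a compound Poisson law is characterized by the recursion $xp(x)=(k*p)(x)$. The error
in this recursion controls the $\chi^2$ distance, and no moments are needed.

\begin{cor}\label{cor:chi}
Let $p$ be the compound Poisson mass function with jump rates $k(y)/y$, where $k$ is
nonincreasing and $0<\sum_yk(y)/y<\infty$. Every mass function $P$ on $\Z_+$ satisfies
\[
\sum_{x\ge0}\frac{(P(x)-p(x))^2}{p(x)}\le
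\sum_{x\ge1}\frac{\big(xP(x)-\sum_{y=1}^xk(y)P(x-y)\big)^2}{\sum_{y=1}^xyk(y)p(x-y)} .
\]
\end{cor}

The closest earlier result is Chen's inequality \cite{chen},
\begin{equation}\label{eq:chen}
\Var f(X)\le V\,\E\big(D_Yf(X)\big)^2,
\end{equation}
which holds for all the laws of Definition \ref{def:nabla}. The corresponding covariance
identity is due to Houdr\'{e}, P\'{e}rez-Abreu and Surgailis \cite{HPS}. Inequality
(\ref{eq:poinc}) places a conditional expectation inside the square without changing
the constant, so for $\mu\in\cS$ it implies (\ref{eq:chen}) by Jensen's inequality.
Other variance bounds that come from differentiating in a parameter are given by Ley and
Swan \cite{LS}.

Our proof uses the Stein operator of Barbour, Chen and Loh \cite{BCL} and of Arras and
Houdr\'{e} \cite{AH}. Monotonicity of $k$ already appears in those works, where it gives
uniform bounds for the Stein equation by a semigroup argument. Barbour, Johnson,
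Kontoyiannis and Madiman \cite{BJKM} use the error in the recursion above to bound total
variation distance. We follow the Bochner method, which is developed for jump processes
in \cite{BCDP}. Identity (\ref{eq:cov}) and its $L^s$ consequences are analogues of
results of \cite{HS} and \cite{CCL} for log-concave measures. The new step is
Proposition \ref{prop:positive}: the remainder in the Bochner formula, whose integrand
has no sign, is a Dirichlet form when $k$ is nonincreasing.

It is asked in \cite{HJY} under what conditions on $f$ a log-Sobolev inequality holds for
$\nabla_n$. We give a condition of this kind for $\nabla$. (The binomial law is not
infinitely divisible, and is not covered by our results.) Suppose that the jumps are
positive and of finite variation, that is $\sigma=0$ and $\int y\,\nu(dy)<\infty$, as is
automatic in the lattice case. For $f>0$ in $L^1(\mu)$, the natural logarithmic
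derivative $\ell_f(z)$ is the unique real solution $\ell$ of
\begin{equation}\label{eq:ell}
\E\left[\frac{f(z)-e^{Y\ell}f(X)}{Y}\,\Big|\,Z=z\right]=0 .
\end{equation}
The left side decreases in $\ell$, and at $\ell=0$ it is the expression defining
$\nabla f(z)$. So $\ell_f$ and $\nabla f$ have the same sign. If $f(x)=e^{\theta x}$ then
$\ell_f\equiv\theta$. Put $\Phi(s)=s\log s-s+1$ and
$\Ent_\mu(f)=\E f(X)\log f(X)-\E f(X)\log\E f(X)$.

\begin{thm}\label{thm:lsi}
Let $\mu\in\cS$ have $\sigma=0$ and $\int y\,\nu(dy)<\infty$. If $f\in L^1(\mu)$ is
positive and $\nabla f\le0$, then
\begin{equation}\label{eq:lsi}
\Ent_\mu(f)\le I(f):=\E\Big[f(X)\int\Phi\big(e^{y\ell_f(X+y)}\big)\,\nu(dy)\Big].
\end{equation}
Equality holds for $f(x)=e^{\theta x}$, for every $\theta\le0$.
\end{thm}

Every nonincreasing $f$ meets the condition. If the tilted law $\mu_\beta$ is also in
$\cS$, the condition can be replaced by $\ell_f\le\beta$ (see Section \ref{sec:lsi}).
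Wu's inequality \cite{wu}, which sharpens that of Bobkov and Ledoux \cite{BL}, is
(\ref{eq:lsi}) with $f(X+y)/f(X)$ in place of $e^{y\ell_f(X+y)}$. It needs no sign
condition, but its right side is never smaller than $I(f)$.

Finally we determine, on the lattice, how far the hypotheses are needed.

\begin{thm}\label{thm:converse}
Let $\mu$ be compound Poisson on $\Z_+$ with finite variance and jump rates $k(y)/y$,
where $k(1)>0$. Let $\mu^{*t}$, for $t>0$, be its convolution powers.
\begin{enumerate}
\item Inequality (\ref{eq:poinc}) holds for all bounded $f$ and all $\mu^{*t}$ if and only
if, for every bounded $w$,
\[
\sum_{y,r\ge1}k(y)\big(k(r)-k(y+r)\big)\big(w(y+r)-w(y)\big)^2\ge0 .
\]
When $k$ is supported on $\{1,2\}$, this means exactly that $k(2)\le2k(1)$.
\item Suppose that $k(y)>0$ for all $y$. Then (\ref{eq:fkg}) holds for all bounded $f,g$
and all $\mu^{*t}$ if and only if $\mu\in\cS$.
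\item For some such $\mu\in\cS$, inequality (\ref{eq:lsi}) fails for some positive
$f\in L^1(\mu)$.
\end{enumerate}
\end{thm}

Section \ref{sec:translate} identifies the adjoint of $\nabla$ and proves Theorem
\ref{thm:translate}. Section \ref{sec:poincare} proves Theorem \ref{thm:poinc} and its
corollaries. Theorems \ref{thm:lsi} and \ref{thm:converse} are proved in Sections
\ref{sec:lsi} and \ref{sec:converse}.

\section{The translation problem for infinitely divisible laws}\label{sec:translate}

In this section $\mu$ is any law as in Definition \ref{def:nabla}. Kolmogorov's form of
the L\'{e}vy--Khintchine formula is
\begin{equation}\label{eq:kolm}
\kappa(\theta)=m\theta+V\,\E\frac{e^{\theta Y}-1-\theta Y}{Y^2},
\qquad\mbox{so that}\qquad \kappa''(\theta)=V\,\E e^{\theta Y}.
\end{equation}
It holds for imaginary $\theta$, and on any open vertical strip where the Laplace
transform is finite.

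\begin{defi}
Let $\cD$ be the space of smooth functions on $\re$ which are bounded together with all
their derivatives. For $w\in\cD$ put
\[
\cA w(x)=(x-m)w(x)-V\,\E D_Yw(x).
\]
\end{defi}

Since $D_yw(x)=\int_0^1w'(x+sy)\,ds$, the function $D_yw$ lies in $\cD$, with bounds
uniform in $y$. By (\ref{eq:kolm}), the formula for $\cA$ sends $e^{\theta x}$ to
$(x-\kappa'(\theta))e^{\theta x}$. The next result is a form of the Stein identity of
\cite{AH}.

\begin{prop}\label{prop:adjoint}
For admissible $f$ and $w\in\cD$,
\begin{equation}\label{eq:adjoint}
\E\big[f(X)\cA w(X)\big]=V\,\E\big[D_Yf(X)\,w(Z)\big]=V\,\E\big[\nabla f(Z)\,w(Z)\big].
\end{equation}
In particular $\E\cA w(X)=0$.
\end{prop}

\begin{proof}
First take $w=1$. Write $X-m=\sigma N+\lim_{\varepsilon\to0}J_\varepsilon$ in $L^2$,
where $N$ is standard normal and $J_\varepsilon$ is the centred sum of the points
$|y|>\varepsilon$ of an independent Poisson process with intensity $\nu$. Gaussian
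integration by parts and Mecke's formula \cite[Theorem 4.1]{LP} give
\[
\E[\sigma Nf(X)]=\sigma^2\E f'(X),\qquad
\E[J_\varepsilon f(X)]=\int_{|y|>\varepsilon}\E D_yf(X)\,y^2\nu(dy).
\]
Adding and letting $\varepsilon\to0$, we get $\E[(X-m)f(X)]=V\E D_Yf(X)$. For general
$w$, apply this identity to $fw$. The product rule
$D_y(fw)(x)=w(x+y)D_yf(x)+f(x)D_yw(x)$ shows that $fw$ is admissible and gives
(\ref{eq:adjoint}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:translate}]
By (\ref{eq:kolm}), passing from $\mu$ to $\mu_\theta$ tilts the law of $Y$ by
$e^{\theta y}$. The joint law of $(X,Y)$ is therefore multiplied by a constant times
$e^{\theta Z}$, and its conditional law given $Z$ does not change. This proves Part 1.
Proposition \ref{prop:adjoint} for $\mu_\theta$, with $w=1$, gives
\[
\frac{d}{d\theta}\E_\theta f(X)=\Cov_\theta(f(X),X)=\kappa''(\theta)\,\E_\theta\nabla f(Z).
\]
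Since $dm/d\theta=\kappa''(\theta)$, Part 2 follows.
\end{proof}

We will need explicit formulas for a compound Poisson law on $\Z_+$ with rates $k(y)/y$
and $k(1)>0$. Its mass function $p$ is positive on $\Z_+$, and
\begin{equation}\label{eq:panjer}
xp(x)=\sum_{y=1}^xk(y)p(x-y).
\end{equation}
Thus $\pi_x(y)=k(y)p(x-y)/(xp(x))$ is a probability on $\{1,\ldots,x\}$ for each $x\ge1$.
The mass function of $Z$ is $q/V$, where $q(x)=\sum_{y=1}^xyk(y)p(x-y)$. Every bounded
sequence is the restriction of a function in $\cD$, and
\begin{equation}\label{eq:lattice}
\nabla f(x)=\frac{xp(x)}{q(x)}\Big(f(x)-\sum_{y=1}^x\pi_x(y)f(x-y)\Big),\qquad
\cA w(x)=xw(x)-\sum_{y\ge1}k(y)w(x+y).
\end{equation}

\begin{prop}\label{prop:solve}
For such a law, and any finitely supported $u$ on $\{1,2,\ldots\}$, there is exactly one
$f$ on $\Z_+$ with $\nabla f=u$ and a prescribed value $f(0)$. This $f$ is bounded.
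\end{prop}

\begin{proof}
Equation (\ref{eq:lattice}) determines $f(1),f(2),\ldots$ in turn. Beyond the support of
$u$, each value is an average of earlier ones.
\end{proof}

\section{Proof of the Poincar\'{e} inequality}\label{sec:poincare}

Let $Y'$ be a copy of $Y$, independent of $(X,Y)$. For $w\in\cD$ define
\[
T(w)=V^2\,\E\big[D_{Y'}w(Y)\,D_Yw(Y')\big],\qquad
\cE(w)=\int T\big(w(x+\cdot)\big)\,\mu(dx).
\]
The first part of the next proposition is a case of the isometry formula for Skorokhod
integrals. Write $L^2_0(\mu)$ for the functions in $L^2(\mu)$ with mean zero.

\begin{prop}\label{prop:bochner}
Let $\mu$ be any law as in Definition \ref{def:nabla}.
\begin{enumerate}
\item For $w\in\cD$ we have $\E(\cA w(X))^2=V\|w\|^2+\cE(w)$.
\item The functions $\cA w$, with $w$ a finite linear combination of the functions
$\cos ax$ and $\sin ax$ ($a\in\re$), are dense in $L_0^2(\mu)$.
\end{enumerate}
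\end{prop}

\begin{proof}
{\bf Part 1:} Difference quotients commute, so the product rule gives
\[
D_y\cA w(x)=w(x+y)+\cA D_yw(x).
\]
In particular $\cA w$ is admissible, and (\ref{eq:adjoint}) with $f=\cA w$ yields
\[
\E(\cA w(X))^2=V\|w\|^2+V\,\E\big[w(X+Y)\,(\cA D_Yw)(X)\big].
\]
In the last term fix $Y=y$, and apply (\ref{eq:adjoint}) to the function $w(\cdot+y)$ and
the test function $D_yw$. The term becomes $V^2\E[D_{Y'}w(X+Y)D_Yw(X+Y')]=\cE(w)$.

{\bf Part 2:} Suppose that $h\in L^2_0(\mu)$ is orthogonal to all these functions, and
put $H(a)=\E[h(X)e^{iaX}]$. Orthogonality says that
$\E[h(X)(X-\kappa'(ia))e^{iaX}]=0$, that is $H'(a)=i\kappa'(ia)H(a)$. As $H(0)=0$, the
function $H$ vanishes identically, and so $h=0$.
\end{proof}

The integrand of $T$ is negative whenever $Y,Y'>0$ and $w(Y+Y')$ lies strictly between
$w(Y)$ and $w(Y')$. We now rearrange the integral so that these contributions cancel.

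\begin{prop}\label{prop:positive}
Let $\mu\in\cS$, $w\in\cD$, and let $\phi$ be smooth with $|\phi'|\le1$. Then
$0\le T(\phi\circ w)\le T(w)$, and hence $0\le\cE(\phi\circ w)\le\cE(w)$.
\end{prop}

\begin{proof}
Let $dy$ and $dr$ denote Lebesgue measure on $(0,\infty)$ in the continuous case, and
counting measure on $\{1,2,\ldots\}$ in the lattice case. Suppose first that $\sigma=0$
and $\int k<\infty$, which covers the lattice case. Then
\[
T(w)=\iint k(y)k(r)\big(w(y+r)-w(y)\big)\big(w(y+r)-w(r)\big)\,dy\,dr .
\]
Using $2AB=A^2+B^2-(A-B)^2$ and the symmetry in $(y,r)$, we obtain
\[
T(w)=\iint k(y)k(r)\big(w(y+r)-w(y)\big)^2dy\,dr
-\iint_{y<s}k(y)k(s)\big(w(s)-w(y)\big)^2dy\,ds .
\]
Substituting $s=y+r$ in the second integral gives
\begin{equation}\label{eq:key}
T(w)=\iint k(y)\big(k(r)-k(y+r)\big)\big(w(y+r)-w(y)\big)^2dy\,dr .
\end{equation}
This identity does not use monotonicity. When $k$ is nonincreasing its weight is
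nonnegative, and both inequalities follow.

In the general continuous case put $k_n=\min(k,n)+2\sigma^2n^2\mathbf 1_{(0,1/n]}$. This
function is nonincreasing and integrable. The finite measures $yk_n(y)dy$ converge weakly
to $\sigma^2\delta_0+yk(y)dy$, which is $V$ times the law of $Y$. The function
$(y,r)\mapsto D_rw(y)D_yw(r)$ is bounded and continuous, so the forms $T$ built from $k_n$
converge to the given one at every element of $\cD$. The inequalities pass to the limit.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:poinc}}]
By Propositions \ref{prop:bochner} and \ref{prop:positive},
\begin{equation}\label{eq:dual}
V\|w\|^2\le\E(\cA w(X))^2\qquad\mbox{for all }w\in\cD .
\end{equation}
Since $\cA\cD$ is dense, the rule $S(\cA w)=w$ extends to a linear map
$S:L^2_0(\mu)\to L^2(Z)$ of norm at most $V^{-1/2}$. Put $\cR=VSS^*$, a self-adjoint
operator of norm at most $1$. If $f$ is admissible and $\nabla f\in L^2(Z)$, then
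(\ref{eq:adjoint}) says that
\[
f-\E f(X)=VS^*\nabla f .
\]
This gives (\ref{eq:cov}), and hence (\ref{eq:poinc}), which is trivial when
$\nabla f\notin L^2(Z)$. So far we have used only that $\cE\ge0$. If $f(x)=x$ then
$\nabla f=1$, so affine functions give equality.

Next we show that $\cR$ is a Markov operator. For $u\in L^2(Z)$ and $w\in\cD$, expanding
the square and using Proposition \ref{prop:bochner} gives
\begin{equation}\label{eq:square}
\|\cA w-VS^*u\|_{L^2(\mu)}^2=V\|w-u\|^2+\cE(w)-V\langle u,u-\cR u\rangle .
\end{equation}
Choose $w_n\in\cD$ for which the left side tends to $0$. Applying $S$, we see that any
such sequence converges to $\cR u$ in $L^2(Z)$. Suppose that $a\le u\le b$. Take a smooth
$\phi$ with $|\phi'|\le1$, equal to the identity on $[a,b]$, and with values in
$[a-\varepsilon,b+\varepsilon]$. We have $|\phi(w_n)-u|\le|w_n-u|$ and
$\cE(\phi\circ w_n)\le\cE(w_n)$. So (\ref{eq:square}) also tends to $0$ along
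$\phi\circ w_n$, and $\phi\circ w_n\to\cR u$. Letting $\varepsilon\to0$ gives
$a\le\cR u\le b$. Hence $\cR1=1$, and $\cR$ preserves positivity on bounded functions
and, by continuity, on $L^2(Z)$.

Finally, suppose that equality holds in (\ref{eq:poinc}) in the lattice case, and take
$u=\nabla f$. Then $\langle u,u-\cR u\rangle=0$, so (\ref{eq:square}) shows that
$w_n\to u$ pointwise on $\{1,2,\ldots\}$ and that $\cE(w_n)\to0$. By (\ref{eq:key}),
\[
u(x+y+r)=u(x+y)\quad\mbox{ whenever } x\ge0,\ k(y)>0,\ k(r)>k(y+r).
\]
Let $j$ be the largest index with $k(j)=k(1)$. The choice $(y,r)=(j,1)$ shows that $u$ is
constant from $j$ onwards, and $(y,r)=(1,j)$ shows that $u$ has period $j$. So $u$ is a
constant $c$, and (\ref{eq:poinc}) applied to $f(x)-cx$ shows that $f$ is affine.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:CR}}]
The hypothesis reads $\frac{d}{d\theta}\E_\theta f(X)=\kappa''(\theta)\E_\theta g(X)$.
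Multiplying by $e^{\kappa(\theta)}$ and using (\ref{eq:kolm}), we get
\[
\E\big[f(X)(X-\kappa'(\theta))e^{\theta X}\big]=V\,\E\big[g(X)e^{\theta Z}\big].
\]
The case $\theta=0$ and the Cauchy--Schwarz inequality give the lower bound. Both sides
are analytic in a strip around the imaginary axis, so the identity holds on that axis.
Therefore $\E[f(X)\cA w(X)]=V\E[g(X)w(Z)]$ for the functions $w$ in Part 2 of Proposition
\ref{prop:bochner}. By (\ref{eq:dual}),
\[
\big(\E[f(X)\cA w(X)]\big)^2\le V\,\E\big(g(X)^2\big)\,\E(\cA w(X))^2,
\]
and the upper bound follows by density.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:chi}}]
Put $f=P/p$. The law with rates $k(y)\mathbf 1_{\{y\le N\}}/y$ is in $\cS$. Its mass
function equals $c_Np$ on $\{0,\ldots,N\}$, where $c_N=\exp\sum_{y>N}k(y)/y\to1$. For
this law, Proposition \ref{prop:solve} gives a bounded function which equals $f$ on
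$\{0,\ldots,N\}$ and has derivative zero beyond $N$. Applying (\ref{eq:poinc}) to it and
using (\ref{eq:lattice}), we obtain
\[
\frac{c_N^2}{2}\sum_{x,x'\le N}p(x)p(x')\big(f(x)-f(x')\big)^2\le
c_N\sum_{x=1}^N\frac{\big(xP(x)-(k*P)(x)\big)^2}{q(x)} .
\]
Now let $N\to\infty$.
\end{proof}

\section{Proof of the log-Sobolev inequality}\label{sec:lsi}

We begin with three facts which hold for any law with positive jumps of finite variation.
After a translation, $X$ is the sum of its jumps. Normalize $\E f(X)=1$, and write
$P=f\mu$ and $\ell=\ell_f$. Both $\E[1/Y]$ and $\E[f(X)/Y]$ are finite, and $0<Y\le Z$.
Hence, for almost every $z$, the function $s\mapsto\E[e^{Ys}f(X)/Y\mid Z=z]$ increases
continuously and strictly from $0$ to $\infty$, so $\ell$ is well defined.

First, Mecke's formula and (\ref{eq:ell}) give, for every Borel $\psi\ge0$,
\begin{equation}\label{eq:sizebias}
\int x\psi(x)\,P(dx)=\iint y\,e^{y\ell(x+y)}\psi(x+y)\,\nu(dy)P(dx).
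\end{equation}
On the lattice this says that $xP(x)=\sum_{y=1}^xk(y)e^{y\ell(x)}P(x-y)$.

Second, $I(f)$ is a minimum. If $\lambda(x,y)\ge0$ satisfies
$\E[(f(Z)-\lambda(X,Y)f(X))/Y\mid Z]=0$, then
\begin{equation}\label{eq:minimal}
I(f)\le\iint\Phi(\lambda(x,y))\,\nu(dy)P(dx).
\end{equation}
Indeed, convexity gives
$\Phi(\lambda)\ge\Phi(e^{Y\ell(Z)})+Y\ell(Z)(\lambda-e^{Y\ell(Z)})$. After multiplication
by $Vf(X)/Y^2$, the last term has conditional mean zero given $Z$. The choice
$\lambda(x,y)=f(x+y)/f(x)$ gives the comparison with Wu's inequality stated in the
introduction.

Third, the deficit $I(f)-\Ent_\mu(f)$ is invariant under tilting. Suppose that $P$ has a
finite mean $m_P$ and that $\mu_\beta$ exists and has finite variance. Replace $(\mu,f)$
by $(\mu_\beta,e^{\kappa(\beta)-\beta x}f)$. Then $P$ is unchanged, $\nu$ is multiplied by
$e^{\beta y}$, and $\ell$ becomes $\ell-\beta$. The entropy decreases by
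$\beta m_P-\kappa(\beta)$. So does $I$, by (\ref{eq:sizebias}) and the identity
\[
\Phi(e^{y\ell})-e^{\beta y}\Phi(e^{y(\ell-\beta)})=\beta ye^{y\ell}-(e^{\beta y}-1).
\]
If $\ell\le\beta$ then $m_P$ is finite by (\ref{eq:sizebias}). This gives the extension
mentioned after Theorem \ref{thm:lsi}. It also gives the cases of equality, since
constant functions have deficit zero.

We now turn to the lattice case of $\cS$. Put $\rho(s)=e^s-1$ for $s\le0$ and $\rho(s)=s$
for $s\ge0$. This function is increasing, convex and continuously differentiable. For a
finitely supported $w$ on $\Z_+$ with $w(0)=0$, define a nonlinear version of $\cA$ by
\[
G_w(x)=xw(x)-\sum_{y\ge1}\frac{k(y)}{y}\,\rho\big(yw(x+y)\big).
\]
The next inequality plays the part of the change of variables formula in
Cordero-Erausquin's transport proof \cite{cordero} of the Gaussian log-Sobolev
inequality. We prove it by raising the minimum of $w$.

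\begin{prop}\label{prop:flow}
In the lattice case of $\cS$, every such $w$ satisfies $\E e^{G_w(X)}\ge1$.
\end{prop}

\begin{proof}
For $t\le0$ put $v=\max(w,t)$, $Q_t(x)=p(x)e^{G_v(x)}$ and $F(t)=\sum_xQ_t(x)$. Only
finitely many terms of this sum depend on $t$. For $t\le\min w$ we have
$F(t)=\E e^{G_w(X)}$. At $t=0$ we have $v\ge0$, so $G_v=\cA v$ has mean zero, and
$F(0)\ge1$ by Jensen's inequality. It is enough to show that $F$ is nonincreasing.

The function $F$ is continuous. If $t<0$ is not a value of $w$, then
\[
F'(t)=\sum_{x:\,w(x)<t}\Big(xQ_t(x)-\sum_{y=1}^xk(y)e^{ty}Q_t(x-y)\Big)
=\sum_{x:\,w(x)<t}xQ_t(x)\Big(1-\sum_{y=1}^x\pi_x(y)e^{\Delta(x,y)}\Big),
\]
where $\Delta(x,y)=ty+G_v(x-y)-G_v(x)$. By Jensen's inequality again, it suffices to
prove that
\begin{equation}\label{eq:claim}
\sum_{y=1}^xk(y)p(x-y)\Delta(x,y)\ge0\qquad\mbox{whenever }v(x)=t .
\end{equation}
Put $d=v-t\ge0$, so that $d(x)=0$, and put
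\[
b_i(j)=\frac{\rho(iv(j))-\rho(it)}{i}=\int_t^{v(j)}e^{i\min(s,0)}\,ds
\qquad(i=1,2,\ldots).
\]
Then $0\le b_i(j)\le d(j)$, the sequence $b_i(j)$ is nonincreasing in $i$, and
\[
\Delta(x,y)=(x-y)d(x-y)+\sum_{i\ge1}k(i)b_i(x+i)-\sum_{i\ge1}k(i)b_i(x-y+i).
\]
In the last sum the term $i=y$ vanishes. The term $i=y+r$, for $r\ge1$, is
$k(y+r)b_{y+r}(x+r)$, which is at most the term $k(r)b_r(x+r)$ of the first sum. Hence
\begin{equation}\label{eq:Delta}
\Delta(x,y)\ge(x-y)d(x-y)-\sum_{i=1}^{y-1}k(i)d(x-y+i).
\end{equation}
Writing $y=i+r$, and using $k(i+r)\le k(r)$ and (\ref{eq:panjer}), we find
\begin{eqnarray*}
\sum_{y=1}^xk(y)p(x-y)\sum_{i=1}^{y-1}k(i)d(x-y+i)
&=&\sum_{r=1}^{x-1}d(x-r)\sum_{i=1}^{x-r}k(i+r)k(i)p(x-r-i)\\
&\le&\sum_{r=1}^{x-1}k(r)p(x-r)\,(x-r)d(x-r).
\end{eqnarray*}
Together with (\ref{eq:Delta}), this proves (\ref{eq:claim}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lsi}}]
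{\bf Lattice case:} For $w$ supported on $\{1,\ldots,N\}$,
\[
\sum_{x\ge0}P(x)G_w(x)=\sum_{x=1}^N\Big(xP(x)w(x)
-\sum_{y=1}^x\frac{k(y)}{y}P(x-y)\rho(yw(x))\Big).
\]
The $x$th bracket is a concave function of $w(x)$. Since $\ell(x)\le0$, its derivative
vanishes at $w(x)=\ell(x)$, by (\ref{eq:sizebias}). Its value there is
$\sum_y\frac{k(y)}{y}P(x-y)\Phi(e^{y\ell(x)})\ge0$. Therefore
\begin{equation}\label{eq:PG}
\sum_{x\ge0}P(x)G_w(x)\le I(f).
\end{equation}

We choose $w$ so that $G_w=\log f+c$ on $\{0,\ldots,N\}$ for some constant $c$. Given
$c$, the equations at $x=N,N-1,\ldots,1$ determine in turn
\[
w(x)=\frac1x\Big(\log f(x)+c+\sum_{y=1}^{N-x}\frac{k(y)}{y}\rho(yw(x+y))\Big).
\]
By induction each $w(x)$ is a continuous increasing function of $c$. So $G_w(0)$ is
continuous and nonincreasing in $c$, and the remaining equation $G_w(0)=\log f(0)+c$ has a
solution.

Write $P_N=P([0,N])$ and $p_N=\mu([0,N])$. Since $G_w=0$ beyond $N$, Proposition
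\ref{prop:flow} gives $e^cP_N+1-p_N\ge1$, that is $c\ge\log(p_N/P_N)$. By (\ref{eq:PG}),
\[
I(f)\ge\sum_{x=0}^NP(x)\log f(x)+P_N\log\frac{p_N}{P_N}.
\]
As $N\to\infty$ the right side tends to $\Ent_\mu(f)$.

{\bf Continuous case:} We reduce to the lattice by Poisson mixing. Let $\Pi_a$ be the
Poisson mass function with mean $a$. For $s>0$ put
\[
p_s(j)=\int\Pi_{sx}(j)\,\mu(dx),\qquad P_s(j)=\int\Pi_{sx}(j)\,P(dx),\qquad
\nu_s(i)=\int\Pi_{sy}(i)\,\nu(dy)\quad(i\ge1).
\]
Its generating function shows that $p_s$ is compound Poisson with rates $\nu_s$. Moreover
$i\nu_s(i)=\int k(y)\,s\Pi_{sy}(i-1)\,dy$ is the mean of $k$ under the gamma law with shape
$i$ and rate $s$. These laws increase stochastically with $i$, so $i\nu_s(i)$ is
nonincreasing and $p_s\in\cS$. For $j\ge0$ and $i\ge1$ define
\[
\lambda(j,i)=\frac{1}{\nu_s(i)P_s(j)}\iint\Pi_{sy}(i)\Pi_{sx}(j)\,e^{y\ell(x+y)}\,
\nu(dy)P(dx)\le1 .
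\]
For $n\ge1$ we have $\sum_{i+j=n}i\,\Pi_{sy}(i)\Pi_{sx}(j)=sy\,\Pi_{s(x+y)}(n-1)$, so
(\ref{eq:sizebias}) gives
\[
\sum_{i+j=n}i\nu_s(i)P_s(j)\lambda(j,i)=\int sx\,\Pi_{sx}(n-1)\,P(dx)=nP_s(n).
\]
This is the hypothesis of (\ref{eq:minimal}) for the law $p_s$ and the function
$f_s=P_s/p_s$. As $\lambda\le1$, it also shows that $\nabla f_s\le0$. The lattice case,
(\ref{eq:minimal}), and Jensen's inequality for $\Phi\ge0$ now give
\[
\Ent_{p_s}(f_s)\le\sum_{i\ge1,\,j\ge0}\nu_s(i)P_s(j)\Phi(\lambda(j,i))\le I(f).
\]
The left side is the relative entropy of $P_s$ with respect to $p_s$. After rescaling by
$1/s$, these laws converge weakly to $P$ and $\mu$ as $s\to\infty$. Relative entropy is
jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{DE}, and
(\ref{eq:lsi}) follows.
\end{proof}

\section{The role of self-decomposability}\label{sec:converse}

Passing from $\mu$ to $\mu^{*t}$ replaces $k$ by $tk$, and $T$ by $t^2T$.

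\begin{proof}[{\bf Proof of Theorem \ref{thm:converse}}]
{\bf Part 1:} By (\ref{eq:key}), the sum in the statement is $T(w)$. If $T\ge0$ then
$\cE\ge0$ for every $\mu^{*t}$, which is all that the proof of (\ref{eq:poinc}) used.

Conversely, suppose that $T(w)<0$. By dominated convergence we may take $w$ finitely
supported. The quantities $T(w(x+\cdot))$ are bounded in $x$, and
$\mu^{*t}(\{0\})\to1$ as $t\to0$. So $\cE(w)<0$ for the law $\mu^{*t}$ when $t$ is small.
For this law, take a bounded $f$ with $\nabla f=w$ from Proposition \ref{prop:solve}. By
(\ref{eq:adjoint}) and Proposition \ref{prop:bochner},
\[
0\le\Var\big(f(X)-\cA w(X)\big)=\Var f(X)-V\|w\|^2+\cE(w).
\]
Hence $\Var f(X)>V\|\nabla f\|^2$.

If $k$ is supported on $\{1,2\}$, then, writing arguments as subscripts,
\[
T(w)=k_1(k_1-k_2)(w_2-w_1)^2+k_1k_2\big((w_3-w_1)^2+(w_3-w_2)^2\big)+k_2^2(w_4-w_2)^2 .
\]
The minimum over $w_3$ and $w_4$ is $k_1(k_1-k_2/2)(w_2-w_1)^2$.

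{\bf Part 2:} If $\mu\in\cS$ then so is every $\mu^{*t}$, and Theorem \ref{thm:poinc}
applies. For the converse we work with $\mu^{*t}$ as $t\to0$, so that
$p(x)=tk(x)/x+O(t^2)$ for each $x\ge1$. For $a\ge1$, let $f_a$ vanish below $a$, equal $1$
at $a$, and have derivative zero beyond $a$. By (\ref{eq:lattice}), we have
$0\le f_a\le1$ and $\nabla f_a\ge0$, and $P_a=f_ap$ satisfies
\[
xP_a(x)=t\,(k*P_a)(x)\quad(x>a),\qquad\mbox{so that}\qquad
\sum_{x>a}xP_a(x)=t\sum_yk(y)\sum_{x\ge a}P_a(x).
\]
It follows that $\sum_{x>a}xP_a(x)=O(t^2)$ and $\E f_a(X)=tk(a)/a+O(t^2)$. Since
$k(x)>0$, it also follows that $f_a(x)=O(t)$ for each fixed $x>a$.

Fix $b\ge2$. The sum $\sum_{x>b}P_b(x)f_1(x)$ is $o(t^2)$: the terms with $x\le M$
contribute $O(t^3)$, and the others contribute at most $Ct^2/M$, with $C$ independent of
$M$. Therefore
\[
\E[f_1(X)f_b(X)]=P_1(b)+o(t^2)=\frac{t^2k(1)k(b-1)}{b}+o(t^2),
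\]
and
\[
\Cov\big(f_1(X),f_b(X)\big)=\frac{t^2k(1)}{b}\big(k(b-1)-k(b)\big)+o(t^2).
\]
So (\ref{eq:fkg}) for all small $t$ forces $k(b)\le k(b-1)$.

{\bf Part 3:} By Part 1 there is a law $\mu$, with $k$ supported on $\{1,2\}$ and
$k(1)>0$, for which some bounded $h$ violates (\ref{eq:poinc}). Let $f=1+\varepsilon h$.
The number $\ell_f(x)$ lies between the least and the greatest of the numbers
$y^{-1}\log(f(x)/f(x-y))$ with $1\le y\le\min(2,x)$, so it is $O(\varepsilon)$ uniformly in
$x$. Expanding (\ref{eq:ell}) then gives $\ell_f=\varepsilon\nabla h+O(\varepsilon^2)$
uniformly, and so
\[
I(f)-\Ent_\mu(f)=\frac{\varepsilon^2}{2}\big(V\|\nabla h\|^2-\Var h(X)\big)
+O(\varepsilon^3)<0
\]
for small $\varepsilon>0$. Choose $\beta$ with $e^{\beta}k(2)\le k(1)$. Then
$\mu_\beta\in\cS$, and by the invariance of the deficit under tilting, (\ref{eq:lsi})
fails for $\mu_\beta$ and the function $e^{-\beta x}f(x)$.
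\end{proof}

\end{document}
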